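# Optimality and limits of the confidence bound for Pauli estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Kueng and Preskill design Pauli measurements by greedily reducing a *confidence bound*, a union bound over the target observables. We ask how far any single-qubit protocol can improve on the best schedule that this bound certifies. We consider worst-case $n$-qubit states, with accuracy $\varepsilon$ and failure probability $\delta$ both at most $1/100$. For every list of Pauli observables, nonadaptive protocols save at most a constant factor. For product measurements chosen adaptively from copy to copy, we determine the optimal cost of every list up to a constant factor when $\varepsilon\le 1/n$. It is given by the same confidence bound, with the threshold relaxed from $\delta/2$ to $\delta(1+\varepsilon\chi)$, where $\chi$ is the fractional number of Pauli bases needed to cover the list. Three rounds of Pauli measurements attain this cost, although the classical processing may take time exponential in $n$. For the list of all Pauli observables the condition $\varepsilon\le1/n$ is not needed. At fixed $\delta$, this list costs $\Theta(3^n\min\{n,\log(n/\varepsilon)\}/\varepsilon^2)$ copies with adaptivity and $\Theta(3^nn/\varepsilon^2)$ without.

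## I. Introduction

Variational quantum algorithms spend much of their running time on readout. A device prepares an $n$-qubit state $\rho$ many times, and each qubit is measured separately. The outcomes are then used to estimate $L$ Pauli expectation values chosen in advance. How many copies of $\rho$ does a given list of observables require?

If the observables have weight at most $w$, random Pauli measurements reach accuracy $\varepsilon$ with $O(3^w\log L/\varepsilon^2)$ copies [2, 3]. Huang, Kueng and Preskill [1] showed how to tailor the measurements to the list. They score a schedule by a confidence bound, and they reduce this score one Pauli label at a time. Related scores drive later methods [4, 5].

Their greedy procedure need not find the best score, as they point out. There is also a more basic question, namely whether the score is the right one. It applies Hoeffding's inequality and a union bound to one particular estimator. It takes no account of correlations between observables, other measurement axes, or adaptivity.

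The closest known result is due to Chen, Gong and Ye [6], who characterize the cost of every Pauli list up to a factor $\log L$. For single-qubit measurements, their bounds are $\Omega(\chi/\varepsilon^2)$ and $O(\chi\log L/\varepsilon^2)$, where $\chi$ is a fractional covering number. The high-precision characterization for general observables in Ref. [7] also leaves a logarithmic gap. That logarithm is exactly the price of the union bound, and it can be of order $n$. Large adaptive gains are known for special families of states [8], whereas we make no promise about $\rho$.

We prove three results, all with constants independent of the list.

1. Without adaptivity, the confidence bound gives the optimal cost of every list.
2. With adaptivity between copies and $\varepsilon\le1/n$, it still gives the optimal cost of every list, but at a larger threshold. This threshold can be exponentially larger than one, so the bound no longer certifies anything as a failure probability.
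3. For all $4^n-1$ Pauli observables at fixed accuracy and confidence, the adaptive cost is $\Theta(3^n\log n)$. Neither of the earlier bounds, $3^n$ and $3^nn$, is tight.

The adaptive gain has a classical precedent. In sparse recovery, sequential testing replaces the logarithm of the dimension by the logarithm of the sparsity [9, 10]. A quantum state can have exponentially many large Pauli expectation values, so we use the learnability of quantum states [11, 12] in place of sparsity.

Sec. II fixes the model. Secs. III and IV treat nonadaptive and adaptive measurements, Sec. V treats the complete Pauli list, and Sec. VI concludes. The appendices contain examples and all proofs.

## II. Statistical background

Let $O_1,\dots,O_L$ be distinct non-identity Pauli strings on $n$ qubits, and let $\omega_\ell=\operatorname{tr}(O_\ell\rho)$. Throughout, $0<\varepsilon,\delta\le1/100$ and logarithms are natural. Implied constants are universal unless a parameter is said to be fixed.

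A protocol is *successful* if, for every state $\rho$, it estimates all $\omega_\ell$ to within $\varepsilon$ with probability at least $1-\delta$. Its cost is the largest number of copies used in any run.

A *single-qubit protocol* measures each copy with a tensor product of finite-outcome single-qubit POVMs. It is *nonadaptive* if the POVMs depend only on a random seed. It is *adaptive* if they may also depend on outcomes from earlier copies. Let $M_{\rm na}$ and $M_{\rm ad}$ be the optimal costs in these two classes.

Some of our lower bounds also cover *separable* measurements, whose POVM elements are nonnegative combinations of product projectors. These allow feed-forward between the qubits of one copy.

A basis $p\in\{X,Y,Z\}^n$ *hits* $O_\ell$, written $\ell\triangleright p$, if it agrees with every non-identity letter of $O_\ell$. Suppose that a schedule $\mathbf P=[p_1,\dots,p_M]$ hits $O_\ell$ a total of $h_\ell$ times. Let $\hat\omega_\ell$ be the corresponding empirical mean, or zero if $h_\ell=0$. Hoeffding's inequality gives

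$$\Pr[|\hat\omega_\ell-\omega_\ell|>\varepsilon]\le2e^{-\varepsilon^2h_\ell/2}.\tag{1}$$

The confidence bound of Ref. [1] and the associated budget are

$$\mathrm{Conf}_\varepsilon(\mathbf P)=\sum_{\ell=1}^Le^{-\varepsilon^2h_\ell/2},\qquad M_{\rm conf}(u)=\min\{|\mathbf P|:\mathrm{Conf}_\varepsilon(\mathbf P)\le u\}.$$

By a union bound, $M_{\rm conf}(\delta/2)$ copies always suffice.

It helps to allow fractional schedules. For weights $x_p\ge0$, put $|x|=\sum_px_p$ and $y_\ell=\sum_{p:\ell\triangleright p}x_p$. Define

$$\chi=\min\{|x|:y_\ell\ge1\text{ for all }\ell\},\qquad T(u)=\min\Big\{|x|:\sum_\ell e^{-y_\ell}\le u\Big\}.$$

For a distribution $\pi$ on the list, let $H(\pi)$ be its Shannon entropy, and let

$$\alpha(\pi)=\max_p\sum_{\ell\triangleright p}\pi_\ell.$$

Linear programming duality gives $1/\chi=\min_\pi\alpha(\pi)$. Sums weighted by $\pi$ run over its support.

**Lemma 1 (Fractional confidence bound).** *For $u>0$ and $\lambda\ge1$:*

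*(a) $T(u)=\max_\pi\,(H(\pi)-\log u)_+/\alpha(\pi)$.*

*(b) $2T(u)/\varepsilon^2\le M_{\rm conf}(u)\le\lceil8T(u)/(3\varepsilon^2)\rceil$.*

*(c) $T(u/\lambda)\le T(u)+\chi\log\lambda$, and $T(u)\ge\chi\log(\chi/u)$.*

The proof is in Appendix B.1. Since $T$ is nonincreasing, the lemma implies

$$M_{\rm conf}(u)=\Theta\!\left(\frac{T(\chi)+\chi\log(\chi/u)}{\varepsilon^2}\right)\quad\text{for }u\le\chi/50.\tag{2}$$

## III. Nonadaptive measurements

Our first result is a converse to the guarantee of Ref. [1].

**Theorem 1 (Nonadaptive optimality).** *For every list,*

$$M_{\rm na}\le M_{\rm conf}(\delta/2)\le96\,M_{\rm na}.$$

*The second inequality also holds for nonadaptive separable protocols.*

Thus any successful nonadaptive protocol can be replaced, at constant overhead, by fixed Pauli bases and empirical means. The proof in Appendix B.3 uses a family of states on which the relevant error events are disjoint. A union bound loses nothing on disjoint events.

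By Eq. (2), the nonadaptive cost is

$$M_{\rm na}=\Theta\!\left(\frac{T(\chi)+\chi\log(\chi/\delta)}{\varepsilon^2}\right).\tag{3}$$

## IV. Adaptive measurements

Our main result identifies the part of Eq. (3) that adaptivity can remove.

**Theorem 2 (Adaptive optimality).** *For every list, three rounds of Pauli measurements succeed with*

$$O\!\left(\frac{T(\chi)+\chi\log(\min\{\chi,n/\varepsilon\}/\delta)}{\varepsilon^2}\right)\tag{4}$$

*copies. If $\varepsilon\le1/n$, this is optimal among all adaptive single-qubit protocols, and*

$$M_{\rm ad}=\Theta\big(M_{\rm conf}(\delta(1+\varepsilon\chi))\big)=\Theta\!\left(\frac{T(\chi)+\chi\log(\min\{\chi,1/\varepsilon\}/\delta)}{\varepsilon^2}\right).\tag{5}$$

Some condition on $\varepsilon$ is necessary. Appendix A.2 gives lists for which Eq. (5) fails at fixed accuracy.

### The protocol

The first round produces rough estimates. Each is rarely wrong, but the list is long enough that many may be wrong. The later rounds decide which estimates to check, using a classical model of $\rho$.

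This model is determined by only $O(n/\varepsilon^2)$ observables. We arrange that these observables are independent of the first-round errors. The critical union bound then runs over them alone.

Put $G=n/(\varepsilon\delta)$ and $\gamma=\varepsilon/7$. To *check* $\ell$ is to measure $\lceil2\gamma^{-2}\log(2LG^2)\rceil$ fresh copies in a fixed basis that hits $O_\ell$. We call the resulting mean $\tilde\omega_\ell$. Each index is checked at most once.

For a set $Q$ of checked indices, $\mathrm{Fit}(Q)$ runs the matrix multiplicative weights learner [12], which was also used for Pauli estimation in Ref. [13]. It keeps a state $\sigma=e^K/\operatorname{tr}e^K$, starting from $K=0$. While some $\ell\in Q$ has $|\tilde\omega_\ell-\operatorname{tr}(O_\ell\sigma)|>2\gamma$, it takes the smallest such $\ell$ and updates

$$K\leftarrow K+\gamma\,\operatorname{sign}\big(\tilde\omega_\ell-\operatorname{tr}(O_\ell\sigma)\big)\,O_\ell.$$

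It returns $\sigma$ when no such index remains, or after $\lfloor G^2\rfloor$ updates.

> **Algorithm 1 (Three-round estimation).**
>
> If $\chi\le G^{20}$, use a fixed schedule of length $M_{\rm conf}(\delta/2)$ and stop.
>
> Otherwise, let $x$ be an optimizer for $T(\chi)$ plus $2\log G$ times an optimizer for $\chi$. Call $\ell$ *hard* if $y_\ell<\frac12\log\chi$, and *easy* otherwise.
>
> 1. Measure $\lceil8|x|/\gamma^2\rceil$ bases drawn independently from $x/|x|$, and form the means $\hat\omega_\ell$. Put each hard index into a set $Q_0$ independently with probability $\chi^{-3/4}$. Check $Q_0$, and set $\sigma_0=\mathrm{Fit}(Q_0)$.
> 2. Check every hard $\ell$ with $|\hat\omega_\ell-\operatorname{tr}(O_\ell\sigma_0)|>4\gamma$. Among these indices, let $Q_1$ contain those with $|\tilde\omega_\ell-\operatorname{tr}(O_\ell\sigma_0)|>6\gamma$. Set $\sigma_1=\mathrm{Fit}(Q_0\cup Q_1)$.
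> 3. Check every hard $\ell$ with $|\operatorname{tr}(O_\ell(\sigma_0-\sigma_1))|>4\gamma$.
>
> Output $\hat\omega_\ell$ for easy indices, $\tilde\omega_\ell$ for checked indices, and $\operatorname{tr}(O_\ell\sigma_0)$ for the rest. Abort if more than $\chi/G$ checks are requested in total.

Appendix B.7 shows that this algorithm attains Eq. (4). The guarantee concerns copies only. Finding $x$ and running Fit may take time exponential in $n$.

### The lower bound

Two separate obstacles give the matching lower bound. The first is that a state can carry order $1/\varepsilon$ signals of size $3\varepsilon$ at arbitrary positions in the list, and a protocol must find all of them.

**Proposition 1 (Many signals).** *Every successful adaptive separable protocol with $M$ copies satisfies, for every $\pi$,*

$$\sum_\ell\pi_\ell\log\frac{\min\{1/\pi_\ell,1/\varepsilon\}}{\delta}\le720\,\alpha(\pi)\varepsilon^2M.$$

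The second obstacle already arises with one signal. An adaptive protocol would like to concentrate on the observables that still look promising. For a long time, however, no basis hits more than about an $\alpha(\pi)$ share of them. Write $\log_+=\max\{0,\log\}$.

**Proposition 2 (One signal).** *If $\varepsilon\le1/n$, every successful adaptive single-qubit protocol with $M$ copies satisfies, for every $\pi$,*

$$\sum_\ell\pi_\ell\log_+\frac{\alpha(\pi)\varepsilon}{\pi_\ell}\le160\,\alpha(\pi)\varepsilon^2M+31.$$

Appendices B.4–B.6 prove these bounds and combine them. Proposition 1 alone has a useful consequence, which needs no relation between $\varepsilon$ and $n$.

**Corollary 1.** *Every successful adaptive separable protocol with $M$ copies satisfies*

$$M_{\rm conf}(\delta/2)=O\!\left(\Big(1+\frac{\log L}{\log(1/\varepsilon)}\Big)M\right).$$

In particular, for lists of length polynomial in $1/\varepsilon$, adaptivity and feed-forward together save only a constant factor over the best fixed Pauli schedule.

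## V. All Pauli observables

For the complete list, the bounds match without the condition $\varepsilon\le1/n$.

**Theorem 3 (Complete list).** *For the $4^n-1$ non-identity Pauli strings and all $0<\varepsilon,\delta\le1/100$,*

$$M_{\rm na}=\Theta\!\left(\frac{3^n}{\varepsilon^2}\Big(n+\log\frac1\delta\Big)\right),\qquad M_{\rm ad}=\Theta\!\left(\frac{3^n}{\varepsilon^2}\Big(\min\Big\{n,\log\frac n\varepsilon\Big\}+\log\frac1\delta\Big)\right).$$

At fixed $\varepsilon$ and $\delta$, three rounds therefore improve on every randomized or derandomized schedule by a factor of order $n/\log n$. Further rounds give no further asymptotic gain.

The $\log n$ in the lower bound comes from the strings of weight $n-1$. Each basis hits $n$ of them, so each basis offers $n$ chances for a false alarm. The proof is in Appendix B.8.

## VI. Conclusion and outlook

The confidence bound was introduced as a convenient sufficient condition. Up to a constant factor in the budget, it is also necessary for nonadaptive single-qubit estimation of every Pauli list. When $\varepsilon\le1/n$, adaptivity changes only the threshold at which the bound should be read. Any larger loss of greedy derandomization against other nonadaptive methods therefore lies in the optimization, since the objective itself is tight.

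The same proofs apply to Clifford measurements, with the condition $\varepsilon\le1/n^2$ (Appendix B.10). In that range they close the logarithmic gap in Theorem 4 of Ref. [6].

Two cases remain open. For general lists with $\varepsilon>1/n$, we do not have matching adaptive bounds. Also, Proposition 2 and the $\log n$ lower bound of Theorem 3 use independence between the qubits of one copy, so they do not cover feed-forward within a copy.

## Appendix A: Illustrative examples

### 1. All observables of a given weight

Take all $L=3^w\binom nw$ strings of weight $w$. Uniform weights $x$ and the uniform distribution $\pi$ show that $\chi=3^w$, and that $T(u)=3^w\log(L/u)$ for $u\le L$. For $\varepsilon\le1/n$, Theorem 2 gives

$$M_{\rm ad}=\Theta\!\left(\frac{3^w}{\varepsilon^2}\Big(\log\binom nw+\min\Big\{w,\log\frac1\varepsilon\Big\}+\log\frac1\delta\Big)\right).$$

For $w\le n/2$ this equals $\Theta(3^w\log(L/\delta)/\varepsilon^2)$, so random measurements are optimal even against adaptive protocols that know the list. For $w=n$ the first term vanishes, and adaptivity helps whenever $\log(1/(\varepsilon\delta))=o(n)$.

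### 2. Commuting but incompatible observables (non-example)

For each pair $a<b$ in $\{1,\dots,L\}$, reserve a block of $4L$ qubits. On this block, $O_a$ acts as $X^{\otimes4L}$, $O_b$ acts as $Z^{\otimes4L}$, and the other observables act trivially.

These observables commute, but no basis hits two of them. Hence $\chi=L$ and $T(\chi)=0$. At fixed $\varepsilon$ and $\delta$, Eq. (5) would give $\Theta(L)$. The true cost is $M_{\rm ad}=\Theta(L\log L)$, as shown in Appendix B.9. Thus the dependence on $n$ in Eq. (4) cannot simply be deleted.

## Appendix B: Additional details and proofs

### 1. Proof of Lemma 1

(a) The Gibbs variational principle states that $\log\sum_\ell e^{-y_\ell}=\max_\pi[H(\pi)-\sum_\ell\pi_\ell y_\ell]$. The bracket is concave in $\pi$ and linear in $x$. The minimax theorem therefore gives

$$\min_{|x|=t}\log\sum_\ell e^{-y_\ell}=\max_\pi\,[H(\pi)-t\alpha(\pi)].$$

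This is at most $\log u$ exactly when $t\alpha(\pi)\ge H(\pi)-\log u$ for all $\pi$.

(b) For the lower bound, let $x_p$ be $\varepsilon^2/2$ times the multiplicity of $p$ in the schedule. For the upper bound, assume $T(u)>0$, take an optimal $x$, and draw $M$ bases independently from $x/|x|$. Put $\nu=1-e^{-\varepsilon^2/2}\ge3\varepsilon^2/8$. As in Ref. [1],

$$\mathbb E\,e^{-\varepsilon^2h_\ell/2}=(1-\nu y_\ell/|x|)^M\le\exp\!\Big(-\frac{3\varepsilon^2M}{8|x|}\,y_\ell\Big).\tag{6}$$

If $M\ge8|x|/(3\varepsilon^2)$, the expected confidence bound is at most $u$. Some schedule then has confidence bound at most $u$.

(c) For the first claim, add $\log\lambda$ times an optimizer for $\chi$. For the second, choose $\pi$ with $\alpha(\pi)=1/\chi$. Every $\pi_\ell$ is at most $\alpha(\pi)$, so $H(\pi)\ge\log\chi$. Now apply (a). ∎

### 2. Tools for the lower bounds

We perturb the maximally mixed state and follow likelihood ratios along the transcript, as is standard [6, 14]. Put $\theta=3\varepsilon$. For $|S|\theta\le1/2$, define

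$$\rho_S=2^{-n}\Big(I+\theta\sum_{\ell\in S}O_\ell\Big).$$

Let $\mathbb P_S$ be the law of the transcript, including the seed. Write $\mathbb P_0$ when $S=\emptyset$ and $\mathbb P_\ell$ when $S=\{\ell\}$.

The *reported set* consists of the indices whose final estimates exceed $\theta/2$. On $\rho_S$, a successful protocol reports exactly $S$ with probability at least $1-\delta$. Let $A_\ell$ be the event that it reports $\{\ell\}$. These events are disjoint, so

$$\mathbb P_\ell(A_\ell)\ge1-\delta,\qquad\sum_\ell\mathbb P_0(A_\ell)\le\delta.\tag{7}$$

We may assume that exactly $M$ copies are measured. We may also split every POVM element into multiples of product projectors, since the protocol can ignore the extra information. For a product POVM we split qubit by qubit, so it remains a product.

The outcome on copy $m$ is then a product vector $\psi_m$, with unit Bloch vectors $r_1,\dots,r_n$. Put $\xi_{m,\ell}=\langle\psi_m|O_\ell|\psi_m\rangle\in[-1,1]$. Let $\mathbb E_0^m$ denote the average over this outcome on the maximally mixed state, given the past. Relative to that reference law, the outcome density on $\rho_S$ is

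$$1+\theta\sum_{\ell\in S}\xi_{m,\ell}\ge\tfrac12.\tag{8}$$

Completeness of the POVM gives $\mathbb E_0^m\xi_{m,\ell}=0$.

The numbers $q_m(p)=\mathbb E_0^m\prod_jr_j[p_j]^2$ form a probability distribution on bases, determined by the past. Summing over the letters outside the support of $O_\ell$ gives

$$v_{m,\ell}:=\mathbb E_0^m\xi_{m,\ell}^2=\sum_{p:\ell\triangleright p}q_m(p).\tag{9}$$

Define the accumulated information $J_\ell(m)=\theta^2\sum_{i\le m}v_{i,\ell}$. On every transcript,

$$\sum_\ell\pi_\ell J_\ell(M)\le\alpha(\pi)\theta^2M.\tag{10}$$

Product POVMs have one further property:

$$\mathbb E_0^m[\xi_{m,\ell}\xi_{m,\ell'}]=0\quad\text{if }\ell\ne\ell'\text{ are hit by a common basis}.\tag{11}$$

Indeed, two such strings have different supports. Under the reference law the Bloch vectors are independent and have mean zero. A qubit in exactly one of the supports thus contributes an independent factor with mean zero.

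Finally, we use two facts about relative entropy. The first is $D(P\|Q)\le\sum_z(P(z)-Q(z))^2/Q(z)$. The second is

$$P(A)\ge\tfrac12\quad\Longrightarrow\quad Q(A)\ge\tfrac14e^{-2D(P\|Q)}.\tag{12}$$

It follows from data processing, which gives $D(P\|Q)\ge P(A)\log(1/Q(A))-\log2$.

### 3. Proof of Theorem 1

The first inequality is the guarantee of Ref. [1]. For the second, take a successful nonadaptive separable protocol with $M$ copies. Its distributions $q_m$ depend only on the seed.

Set $x_p=2\theta^2\sum_m\mathbb E\,q_m(p)$, so that $|x|=18\varepsilon^2M$. The chain rule and Eq. (9) give

$$D(\mathbb P_\ell\|\mathbb P_0)\le\mathbb E\,J_\ell(M)=y_\ell/2.$$

Eqs. (7) and (12) then give $\sum_\ell e^{-y_\ell}\le4\delta$. Doubling the weights yields $\sum_\ell e^{-2y_\ell}\le16\delta^2\le\delta/2$. Hence $T(\delta/2)\le36\varepsilon^2M$, and Lemma 1(b) gives $M_{\rm conf}(\delta/2)\le96M$. ∎

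### 4. Proof of Proposition 1 and Corollary 1

We compare a state with the states obtained by removing one of its signals, as in classical support recovery [9, 10].

Let $k=\lfloor1/(6\varepsilon)\rfloor\ge1/(8\varepsilon)$. Let $\mu$ be the law of a random set that contains each $\ell$ independently with probability

$$s_\ell=\tfrac12\min\{1,\pi_\ell/(16\varepsilon)\}.$$

Its expected size is at most $1/(32\varepsilon)$. Markov's inequality gives $\mu(|S|\ge k)\le1/4$.

Write $J_{S,\ell}=\mathbb E_SJ_\ell(M)$. If $|S|<k$ and $\ell\notin S$, the chain rule and Eq. (8) give $D(\mathbb P_S\|\mathbb P_{S\cup\{\ell\}})\le2J_{S,\ell}$. By Eq. (12),

$$\mathbb P_{S\cup\{\ell\}}(\text{report }S)\ge\tfrac14e^{-4J_{S,\ell}}.$$

On $\rho_{S'}$, the events "report $S'\setminus\{\ell\}$" for $\ell\in S'$ are disjoint failures. Their probabilities sum to at most $\delta$. Multiply this inequality by $\mu(S')$ and sum over $|S'|\le k$. Since $\mu(S\cup\{\ell\})\ge s_\ell\mu(S)$ for $\ell\notin S$, we obtain

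$$\sum_\ell s_\ell\sum_{|S|<k,\ \ell\notin S}\mu(S)\,e^{-4J_{S,\ell}}\le4\delta.$$

The inner sum runs over a family of $\mu$-measure at least $1/4$. Put $\bar J_\ell=\sum_{|S|<k}\mu(S)J_{S,\ell}$. Jensen's inequality bounds the inner sum below by $\frac14e^{-16\bar J_\ell}$. Therefore

$$\sum_\ell s_\ell e^{-16\bar J_\ell}\le16\delta.\tag{13}$$

Apply Jensen's inequality again, now with weights $\pi_\ell$, and use Eq. (10):

$$\log(16\delta)\ge\sum_\ell\pi_\ell\log(s_\ell/\pi_\ell)-144\,\alpha(\pi)\varepsilon^2M.$$

Since $\varepsilon,\delta\le1/100$,

$$\frac{s_\ell}{16\delta\pi_\ell}=\frac{\min\{1/\pi_\ell,1/(16\varepsilon)\}}{32\delta}\ge\left(\frac{\min\{1/\pi_\ell,1/\varepsilon\}}{\delta}\right)^{1/5}.$$

This proves Proposition 1.

For the corollary, put $g=\max\{1,2\log L/\log(1/\varepsilon)\}$. If $\pi_\ell\ge L^{-2}$, then $\log(1/\pi_\ell)\le g\log\min\{1/\pi_\ell,1/\varepsilon\}$. Each remaining index contributes at most $\sqrt{\pi_\ell}\le1/L$ to $H(\pi)$. Hence $H(\pi)+\log(2/\delta)$ is at most $2g$ times the left side of Proposition 1. Lemma 1(a,b) finishes the proof. ∎

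### 5. Proof of Proposition 2

Fix a successful adaptive single-qubit protocol and a distribution $\pi$. Write $\alpha=\alpha(\pi)$. Choose a nonempty set $\mathcal I$ in the support of $\pi$, and numbers $b_\ell\ge1$ for $\ell\in\mathcal I$.

The likelihood ratio of $\mathbb P_\ell$ to $\mathbb P_0$ after $m$ copies is

$$\Lambda_\ell(m)=\prod_{i\le m}(1+\theta\xi_{i,\ell}).$$

Let $\tau_\ell$ be the first $m$ with $J_\ell(m)\ge b_\ell$ or $\Lambda_\ell(m)\ge e^{3b_\ell}$. If there is none, put $\tau_\ell=M$. For each basis, define

$$Y_p(m)=\sum_{\ell\in\mathcal I,\ \ell\triangleright p}\pi_\ell\Lambda_\ell(\min\{m,\tau_\ell\}).$$

Let $\zeta_p$ be the first $m\le M$ with $Y_p(m)>2\alpha$, or $\infty$ if there is none. Call $p$ *crowded* if $\zeta_p<\infty$. Let $\eta_\ell$ be the $\mathbb P_0$-probability that some basis hitting $O_\ell$ is crowded.

**Lemma 2 (Search bound).**

*(a) Under $\mathbb P_0$, each $Y_p$ is a martingale with $Y_p(0)\le\alpha$ and $|Y_p(m)-Y_p(m-1)|\le\theta Y_p(m-1)$. Its conditional variances always sum to at most $\alpha\max_{\ell\in\mathcal I}\pi_\ell e^{7b_\ell}$.*

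*(b) The number of copies satisfies*

$$18\alpha\varepsilon^2M\ge\sum_{\ell\in\mathcal I}\pi_\ell b_\ell\Big[\tfrac45-e^{3b_\ell}\big(\mathbb P_0(A_\ell)+\eta_\ell\big)\Big].$$

*Proof.* (a) The increment at step $m$ is

$$\theta\sum_{\ell\in\mathcal I,\ \ell\triangleright p}\pi_\ell\,\mathbf 1\{\tau_\ell\ge m\}\,\Lambda_\ell(m-1)\,\xi_{m,\ell}.$$

This gives the martingale property and the increment bound. By Eq. (11), the conditional variance has no cross terms. We have $\Lambda_\ell(m-1)<e^{3b_\ell}$ whenever $\tau_\ell\ge m$, and $J_\ell(\tau_\ell)\le b_\ell+\theta^2\le e^{b_\ell}$. The variances therefore sum to at most $\sum_{\ell\in\mathcal I,\,\ell\triangleright p}\pi_\ell^2e^{7b_\ell}$, which gives the claim.

(b) Let $t_\ell$ be the minimum of $\tau_\ell$ and all $\zeta_p$ with $\ell\triangleright p$. The quantity $\mathbf 1\{t_\ell\ge m\}v_{m,\ell}$ is determined before copy $m$ is measured. Changing measure and using Eq. (9), we get

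$$\sum_{\ell\in\mathcal I}\pi_\ell\,\mathbb E_\ell J_\ell(t_\ell)=\theta^2\sum_{m=1}^M\mathbb E_0\sum_pq_m(p)\sum_{\ell\in\mathcal I,\ \ell\triangleright p}\pi_\ell\Lambda_\ell(m-1)\mathbf 1\{t_\ell\ge m\}.$$

The innermost sum vanishes if $\zeta_p<m$. Otherwise it is at most $Y_p(m-1)\le2\alpha$. The whole expression is thus at most $2\alpha\theta^2M=18\alpha\varepsilon^2M$.

It remains to bound $\mathbb E_\ell J_\ell(t_\ell)$ from below. If $J_\ell(t_\ell)<b_\ell$, one of three events occurs.

- **$t_\ell<\tau_\ell$.** Then a basis hitting $O_\ell$ is crowded, and $\Lambda_\ell(t_\ell)<e^{3b_\ell}$. Changing measure at time $t_\ell$ bounds the $\mathbb P_\ell$-probability by $e^{3b_\ell}\eta_\ell$.

- **$\Lambda_\ell(\tau_\ell)\ge e^{3b_\ell}$ and $J_\ell(\tau_\ell)<b_\ell$.** Under $\mathbb P_\ell$, the factor $1+\theta\xi_{m,\ell}$ has conditional mean $1+\theta^2v_{m,\ell}$. Hence $\Lambda_\ell e^{-J_\ell}$ is a nonnegative supermartingale that starts at one. The probability is at most $e^{-2b_\ell}\le e^{-2}$.

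- **$\tau_\ell=M$ and $\Lambda_\ell(M)<e^{3b_\ell}$.** Splitting according to whether $A_\ell$ occurs bounds the probability by $\delta+e^{3b_\ell}\mathbb P_0(A_\ell)$.

Since $1-e^{-2}-\delta\ge4/5$, the claim follows. ∎

We also need Freedman's inequality [15, Theorem 1.6], in the following weakened form. Suppose that a martingale $Z$ has $Z_0=0$, increments at most $c$ in absolute value, and conditional variances summing to at most $W$. Then, for $a>0$,

$$\Pr[\max_mZ_m\ge a]\le\big(eW/(ac)\big)^{a/c}.$$

To prove Proposition 2, put

$$\kappa=16^{-6}\alpha\varepsilon,\qquad b_\ell=\tfrac17\log(\kappa/\pi_\ell),\qquad\mathcal I=\{\ell:\pi_\ell>0,\ b_\ell\ge1\}.$$

Every index in the support of $\pi$ satisfies

$$\log_+(\alpha\varepsilon/\pi_\ell)\le7b_\ell\mathbf 1\{\ell\in\mathcal I\}+7+6\log16.\tag{14}$$

This settles the case of empty $\mathcal I$.

Otherwise, stop $Y_p-Y_p(0)$ at $\zeta_p$. By Lemma 2(a), Freedman's inequality applies with $a=\alpha$, $c=6\alpha\varepsilon$ and $W=\alpha\kappa$. It gives

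$$\mathbb P_0(p\text{ is crowded})\le16^{-1/\varepsilon}.\tag{15}$$

There are $3^n$ bases and $\varepsilon\le1/n$, so $\eta_\ell\le4^{-n}\le1/L$.

Now $\pi_\ell b_\ell e^{3b_\ell}\le\kappa$ on $\mathcal I$, and $\sum_{\ell\in\mathcal I}(\mathbb P_0(A_\ell)+\eta_\ell)\le2$. Lemma 2(b) yields

$$\sum_{\ell\in\mathcal I}\pi_\ell b_\ell\le\tfrac54(18\alpha\varepsilon^2M+2\kappa)\le22.5\,\alpha\varepsilon^2M+1.$$

Averaging Eq. (14) over $\pi$ completes the proof. ∎

### 6. The lower bound in Theorem 2

Let $u=\delta(1+\varepsilon\chi)$. Fix $\pi$ and write $\alpha=\alpha(\pi)$. Since $\chi\ge1/\alpha$, we have both $u\ge\delta$ and $u\ge\delta\varepsilon/\alpha$. We claim that

$$\log\frac1{u\pi_\ell}\le2\log\frac{\min\{1/\pi_\ell,1/\varepsilon\}}\delta+\log_+\frac{\alpha\varepsilon}{\pi_\ell}.$$

For $\pi_\ell\ge\varepsilon$, this follows from $u\ge\delta$. For $\pi_\ell<\varepsilon$, the second bound on $u$ makes the left side at most $\log(\alpha\varepsilon/\pi_\ell)+\log(1/(\delta\varepsilon^2))$, which suffices.

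Average over $\pi$ and apply Propositions 1 and 2:

$$H(\pi)-\log u\le1600\,\alpha\varepsilon^2M+31.$$

Proposition 1 also gives $720\alpha\varepsilon^2M\ge\log100$, so the right side is $O(\alpha\varepsilon^2M)$. By Lemma 1(a,b), $M_{\rm conf}(u)=O(M)$.

The ratio $\chi/u$ is within a factor of two of $\min\{\chi,1/\varepsilon\}/\delta$. Eq. (2) therefore identifies the two expressions in Eq. (5). Finally, $\varepsilon\le1/n$ implies $\min\{\chi,n/\varepsilon\}\le\min\{\chi,1/\varepsilon\}^2$, so Eq. (4) matches this lower bound. ∎

### 7. The upper bound in Theorem 2

If $\chi\le G^{20}$, then $\log(2\chi/\delta)=O(\log(\min\{\chi,n/\varepsilon\}/\delta))$. The fixed schedule then meets Eq. (4), by Eq. (2). Assume from now on that $\chi>G^{20}$, so that the logarithm in Eq. (4) equals $\log G$.

*Cost.* The weights in Algorithm 1 satisfy

$$|x|=T(\chi)+2\chi\log G,\qquad y_\ell\ge2\log G,\qquad\sum_\ell e^{-y_\ell}\le\chi G^{-2}.\tag{16}$$

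Each check costs $O(G/\varepsilon^2)$ copies, and at most $\chi/G$ checks are made. The total is therefore within Eq. (4). It remains to bound the probability of an error or an abort.

*Setup.* Imagine that the values $\tilde\omega_\ell$ are drawn in advance for all $\ell$, and that a check reveals one of them. This does not change the law of the algorithm. The table $\tilde\omega$, the set $Q_0$ and the rough estimates $\hat\omega$ are independent.

Let $B=\{\ell:|\hat\omega_\ell-\omega_\ell|>\gamma\}$. Eqs. (1) and (6), applied at accuracy $\gamma$, give

$$\Pr[\ell\in B]\le2e^{-3y_\ell}\le2G^{-6}.\tag{17}$$

By Eq. (16), there are at most $\chi^{3/2}$ hard indices. Define

$$N(\sigma)=\{\text{hard }\ell:|\tilde\omega_\ell-\operatorname{tr}(O_\ell\sigma)|>2\gamma\},$$

$$V=\{\text{hard }\ell:|\tilde\omega_\ell-\operatorname{tr}(O_\ell\sigma_0)|>6\gamma\}.$$

The algorithm does not know $V$. Consider nevertheless the run $\mathrm{Fit}(Q_0\cup V)$, and let $C$ be the set of indices on which it updates. Then $|C|\le G^2$. The set $C$ depends only on $\tilde\omega$ and $Q_0$, so it is independent of $B$.

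*Four good events.*

1. Every $\tilde\omega_\ell$ is within $\gamma$ of $\omega_\ell$. By Hoeffding's inequality, this fails with probability at most $G^{-2}$.

2. The set $B$ contains no easy index, and $|B|\le\chi G^{-3}$. By Eqs. (16) and (17), the expected number of easy indices in $B$ is at most $2G^{-2}$, and $\mathbb E|B|\le2\chi G^{-6}$. This event fails with probability at most $2G^{-2}+2G^{-3}$.

3. We have $|Q_0|\le G^2\chi^{3/4}$. Moreover, every state $\sigma$ reachable in at most $G^2$ updates with $N(\sigma)\cap Q_0=\emptyset$ has $|N(\sigma)|\le G^3\chi^{3/4}$. The first part follows from Markov's inequality. For the second, condition on $\tilde\omega$. A larger set $N(\sigma)$ avoids $Q_0$ with probability at most $e^{-G^3}$, and at most $(2L+1)^{G^2}\le G^{-2}e^{G^3}$ states are reachable. This event fails with probability at most $2G^{-2}$.

4. We have $C\cap B=\emptyset$. By independence and Eq. (17), this fails with probability at most $2G^{-4}$.

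The total failure probability is at most $6G^{-2}\le\delta$. Assume that all four events hold.

*Fit reaches its stopping condition.* We recall the potential argument behind Ref. [12]. At an update with sign $s$, event 1 gives $s(\omega_\ell-\operatorname{tr}(O_\ell\sigma))>\gamma$. By the Golden–Thompson inequality and Hoeffding's lemma, the quantum relative entropy $D(\rho\|\sigma)$ changes by at most

$$-\gamma s\omega_\ell+\log\operatorname{tr}(\sigma e^{\gamma sO_\ell})\le-\gamma s\big(\omega_\ell-\operatorname{tr}(O_\ell\sigma)\big)+\gamma^2/2<-\gamma^2/2.$$

It starts at no more than $n\log2$ and stays nonnegative. There are thus at most $2n\log2/\gamma^2<\lfloor G^2\rfloor$ updates. Hence the output of $\mathrm{Fit}(Q)$ matches $\tilde\omega$ to within $2\gamma$ on all of $Q$. In particular, event 3 applies to both $\sigma_0$ and $\sigma_1$.

*The algorithm does not abort.* For $\ell\notin B$, we have $|\hat\omega_\ell-\tilde\omega_\ell|\le2\gamma$. Every index requested in round 2 therefore lies in $B\cup N(\sigma_0)$. Every index requested in round 3 lies in $N(\sigma_0)\cup N(\sigma_1)$. Since $\chi^{1/4}>G^5$, the number of checks is at most

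$$\chi G^{-3}+3G^3\chi^{3/4}\le4\chi G^{-2}\le\chi/G.$$

*All of $V$ is checked.* An index in $V\setminus B$ has $|\hat\omega_\ell-\operatorname{tr}(O_\ell\sigma_0)|>4\gamma$. Thus $V\setminus B\subseteq Q_1\subseteq V$. With event 4, this gives

$$C\subseteq Q_0\cup Q_1\subseteq Q_0\cup V.$$

Fit always updates on the smallest violated index. Removing indices on which it never updates therefore leaves its run unchanged. This is the stability property used in sample compression [16]. It follows that $\sigma_1=\mathrm{Fit}(Q_0\cup V)$.

For each $\ell\in V$, the prediction of $\sigma_1$ is then within $2\gamma$ of $\tilde\omega_\ell$. The prediction of $\sigma_0$ is more than $6\gamma$ away from $\tilde\omega_\ell$. So $\ell$ has been checked by the end of round 3.

*Accuracy.* Easy indices and checked indices have error at most $\gamma$. Every other index is hard and lies outside $V$, so its error is at most $7\gamma=\varepsilon$. ∎

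### 8. Proof of Theorem 3

Each full-weight string is hit by exactly one basis, and the weights $x_p=1$ cover the whole list. Hence $\chi=3^n$.

Now take $x_p=t:=\log(2n)$ for every $p$. A string with $j$ identity letters has $y_\ell=3^jt\ge(1+2j)t$. Therefore

$$\sum_\ell e^{-y_\ell}\le3^ne^{-t}\sum_{j\ge0}\big(ne^{-2t}/3\big)^j\le3^n.$$

Thus $T(\chi)\le3^n\log(2n)$. Eq. (3) gives the nonadaptive statement, and Eq. (4) gives the adaptive upper bound.

For the lower bound, apply Proposition 1 with $\pi$ uniform on the full-weight strings. This gives

$$M_{\rm ad}=\Omega\big(3^n\varepsilon^{-2}\log(\min\{3^n,1/\varepsilon\}/\delta)\big).$$

It remains to prove $M_{\rm ad}=\Omega(3^n\varepsilon^{-2}\log n)$. The preceding bound covers bounded $n$, so we may assume that $n$ exceeds a universal constant.

Apply Lemma 2 with $\mathcal I$ the strings of weight $n-1$, with $\pi$ uniform on $\mathcal I$, and with $b_\ell=b=(\log n)/11\ge1$. Each basis hits $n$ of these strings, so $\alpha=3^{1-n}$ and $\pi_\ell=\alpha/n$.

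By Lemma 2(a), $Y_p(M)$ has variance at most $\alpha^2e^{7b}/n$ under $\mathbb P_0$. Kolmogorov's maximal inequality for martingales shows that $p$ is crowded with probability at most $e^{7b}/n$. Only three bases hit each string in $\mathcal I$, so $\eta_\ell\le3e^{7b}/n$. Also, $\sum_\ell\pi_\ell\mathbb P_0(A_\ell)\le1/n$. Lemma 2(b) now gives

$$18\cdot3^{1-n}\varepsilon^2M\ge b\Big(\frac45-\frac{4e^{10b}}n\Big)=\frac{\log n}{11}\Big(\frac45-4n^{-1/11}\Big).$$

This is the required bound. ∎

### 9. Proof for the non-example

Consider the list in Appendix A.2, with $\varepsilon,\delta$ fixed and $L$ large. Eq. (3) gives the upper bound $O(L\log L)$. For the lower bound, we may assume $M\le L^2$.

Since the observables commute, $\rho'_S=2^{-n}\prod_{a\in S}(I+\theta O_a)$ is a state for every $S$. It has $\omega_\ell=\theta\mathbf 1\{\ell\in S\}$. For nonempty $U$, let $O_U=\prod_{a\in U}O_a$ and $\xi_U=\langle\psi_m|O_U|\psi_m\rangle$. The outcome density on $\rho'_S$ is

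$$1+\sum_{\emptyset\ne U\subseteq S}\theta^{|U|}\xi_U.$$

Let $U\ne U'$ be nonempty. After exchanging them if necessary, choose $a\in U\setminus U'$ and $b\in U'$. On the block $\{a,b\}$, the strings $O_U$ and $O_{U'}$ carry different non-identity letters.

On each qubit, the second moments of two different Bloch components have product at most $1/4$. For a product POVM, this gives $\mathbb E_0^m\xi_U^2\cdot\mathbb E_0^m\xi_{U'}^2\le4^{-4L}$. Let $U_m$ maximize $\mathbb E_0^m\xi_U^2$. Every other $U$ then has $\mathbb E_0^m|\xi_U|\le2^{-2L}$.

Replace the outcome density by $1+\theta^{|U_m|}\mathbf 1\{U_m\subseteq S\}\xi_{U_m}$. This changes each step by at most $2^{-L}$ in total variation. For large $L$, the protocol therefore fails with probability at most $2\delta$ in the modified experiment.

In that experiment, $D(\mathbb P_S\|\mathbb P_{S\cup\{\ell\}})\le2\,\mathbb E_SJ'_\ell$, where

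$$J'_\ell=\sum_m\theta^{2|U_m|}\mathbf 1\{\ell\in U_m\},\qquad\sum_\ell J'_\ell\le\theta^2M.$$

Repeat the derivation of Eq. (13) with $s_\ell=1/2$ and no restriction on $|S|$. It gives $\sum_\ell e^{-16\bar J'_\ell}\le64\delta$. By Jensen's inequality, $16\theta^2M\ge L\log(L/(64\delta))$. ∎

### 10. Clifford measurements

Let both protocols and schedules use arbitrary $n$-qubit stabilizer bases. Say that a basis hits $O_\ell$ if it diagonalizes $O_\ell$. Then $\chi$ is the fractional chromatic number of the anticommutation graph, as in Refs. [6, 13].

Eq. (1), Lemma 1 and the analysis of Algorithm 1 are unchanged. Eq. (9) holds with $q_m$ concentrated on the chosen basis. Eq. (11) holds because $\xi_{m,\ell}$ vanishes unless that basis hits $O_\ell$, and because distinct Pauli strings are orthogonal in the trace inner product.

The number of bases enters only in the union bound after Eq. (15). There are at most $4^{n^2}$ stabilizer bases, so $\varepsilon\le1/n^2$ again gives $\eta_\ell\le4^{-n}$. Hence the inequalities of Theorem 1 and the bounds of Theorem 2 hold in this model, with $\varepsilon\le1/n^2$ in place of $\varepsilon\le1/n$.

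## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, *Efficient estimation of Pauli observables by derandomization*, arXiv:2103.07510.

[2] T. J. Evans, R. Harper and S. T. Flammia, *Scalable Bayesian Hamiltonian learning*, arXiv:1912.07636.

[3] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, arXiv:2002.08953.

[4] A. Gresch and M. Kliesch, *Guaranteed efficient energy estimation of quantum many-body Hamiltonians using ShadowGrouping*, arXiv:2301.03385.

[5] K. Van Kirk et al., *Derandomized shallow shadows: Efficient Pauli learning with bounded-depth circuits*, arXiv:2412.18973.

[6] Sitan Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.

[7] Senrui Chen, W. Gong and S. Zhou, *Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach*, arXiv:2602.04952.

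[8] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, *An exponential advantage for adaptive tomography of structured states under Pauli basis measurements*, arXiv:2604.26043.

[9] M. L. Malloy and R. D. Nowak, *Sequential testing for sparse recovery*, IEEE Trans. Inf. Theory 60, 7862 (2014).

[10] R. M. Castro, *Adaptive sensing performance lower bounds for sparse signal detection and support estimation*, Bernoulli 20, 2217 (2014).

[11] S. Aaronson, *The learnability of quantum states*, Proc. R. Soc. A 463, 3089 (2007).

[12] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, *Online learning of quantum states*, arXiv:1802.09025.

[13] R. King, D. Gosset, R. Kothari and R. Babbush, *Triply efficient shadow tomography*, arXiv:2404.19211.

[14] Sitan Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.

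[15] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3, 100 (1975).

[16] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, COLT (2020).
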